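# Dependence in Idiosyncratic Volatility with Almost as Many Factors as Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idiosyncratic volatilities may move together only because return factors have been left out. This paper asks how many observed factors can be controlled for with $n$ high-frequency returns. Existing estimators run regressions on windows of about $\sqrt n$ returns and cannot accommodate more factors than that. We show that the limit is of order $n^{1+o(1)}$. With up to $n^{1-\epsilon}$ factors, diffusive betas and no sparsity, we estimate the quadratic covariation of two idiosyncratic volatilities at rate $n^{-1/4}$. The estimator is first-order equivalent to an oracle that observes the idiosyncratic returns. We assume continuous prices, dimension-free bounds and continuity conditions on the coefficients, a bounded total leverage effect, and a presample of vanishing length. Conversely, with $n^{1+\epsilon}$ factors, no test can separate independent from perfectly correlated idiosyncratic volatilities uniformly over this class.

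## 1 Introduction

The idiosyncratic volatility (IdioVol) of a stock is the variance that remains after its exposure to a set of return factors has been hedged. IdioVols of different stocks move together (Herskovic et al., 2016). Kalnina and Tewou (2024), henceforth KT, measure this co-movement by quadratic covariation. For a fixed number of factors, they estimate it from $n$ high-frequency returns at rate $n^{-1/4}$ and derive the limit distribution.

Any such finding invites the objection that factors are missing. An omitted factor enters the idiosyncratic returns of many stocks, and its variance then enters all their IdioVols. KT examine this objection indirectly, through the correlations of idiosyncratic returns. The direct response is to include every candidate factor.

Their method cannot do so. Because betas move, it estimates the IdioVol by a regression on $k_n\asymp\sqrt n$ consecutive returns. With $p$ factors, constant covariances and no drift, the residual variance of this regression has mean $1-p/k_n$ times the truth, and it vanishes when $p\ge k_n$. In the application of KT, $k_n$ is about 350, although the sample has almost 200,000 returns. More than 200 high-frequency factors are now available (see Kolokolov and Yu, 2026).

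This paper shows that the number of factors is limited by the sample size, and not by the window.

1. For $p+2\le n^{1-\epsilon}$, we construct an estimator that differs by $o_p(n^{-1/4})$ from the KT estimator applied to the *true* idiosyncratic returns (Theorem 1). Betas may be dense and may move like Brownian motions. The factor covariance matrix is unknown and stochastic. We also estimate the asymptotic variance (Theorem 2 and Corollary 1).
2. For $p/n\to\infty$, no estimator has a polynomial rate uniformly over the model class. For $p\ge n^{1+\epsilon}$, independent and perfectly correlated IdioVols cannot be told apart, even when both have volatility of order one (Theorem 3).

The first result does not come from estimating the betas well. Balancing bias and variance in a local regression gives a beta error of order $(p/n)^{1/4}$, far above $n^{-1/4}$. We instead expand the error of a pilot hedge into products of covariance increments at different time scales. Each product is estimated by a vector that may consist mostly of noise. Its contribution to the covariation is then measured on a window of its own. A product with a weak signal tolerates a long window, and the long window absorbs its noise.

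The results concern continuous, synchronously observed prices without microstructure noise. The coefficients must satisfy dimension-free bounds and continuity conditions. Leverage is allowed, but its total strength must stay bounded as $p$ grows. The estimator also uses a short period of data before the interval of interest.

The closest results are those of KT, Vetter (2015) and Jacod and Rosenbaum (2015), all in fixed dimension. The rate $n^{-1/4}$ is the optimal one for volatility of volatility even in parametric models without factors (Hoffmann, 2002). Liu (2026) studies how jumps affect it. High-frequency regressions with many factors are studied by Chen, Mykland and Zhang (2024), who let the dimension grow slowly, and by Kim and Shin (2022) and Kolokolov and Yu (2026), who use sparsity or selection. Kong (2018) estimates IdioVols with latent factors. To our knowledge, no earlier work treats the covariation of IdioVols with a growing number of factors.

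We borrow several ideas from the analysis of independent data. Dicker (2014) and Kong and Valiant (2018) estimate a residual variance without estimating the regression vector. Estimating the terms of a Taylor expansion from independent subsamples is classical (Nemirovski, 2000). Truncation according to a product of resolutions appears in the higher-order influence functions of Robins et al. (2008). The new element here is the matching of a separate window to each product, which makes these ideas work for a quadratic covariation. Our lower bound adapts the prior of Verzelen and Gassiat (2018) to stochastic volatility.

Section 2 sets up the model and Section 3 constructs the estimator. Section 4 states the assumptions and results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model and Quantities of Interest

We observe a $d$-dimensional vector $Y$ of log prices at times $t_i=i/n$, $-n\le i\le n$. The interval of interest is $[0,1]$, and earlier observations form the presample. The model may change with $n$. Prices and their spot covariance matrix $C=\Lambda\Lambda^\top+\sigma\sigma^\top$ follow
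$$
dY_t=\mu_t\,dt+\Lambda_t\,dB_t+\sigma_t\,dW_t,\qquad dC_t=b_t\,dt+\sum_\nu A^\nu_t\,dB^\nu_t. \tag{1}
$$
Here $B$ and $W$ are independent Brownian motions of any finite dimensions, and the matrices $b_t$ and $A_t^\nu$ are symmetric. The matrix $\Lambda$ carries the leverage effect.

**Definition (Idiosyncratic Volatility).** For $j=1,2$, fix a portfolio $e_j\in\mathbb R^d$ and a linear space $\mathcal L_j\subset\mathbb R^d$ of hedging portfolios. The IdioVol of $e_j$ is
$$V_{j,t}=\min\{x^\top C_tx:\ x\in e_j+\mathcal L_j\}.$$

Let the columns of $\Phi_j$ be a basis of $\mathcal L_j$, and set
$$
P_j(C)=\Phi_j(\Phi_j^\top C\Phi_j)^{-1}\Phi_j^\top,\qquad w_j(C)=e_j-P_j(C)Ce_j .
$$
The minimizer is $w_{j,t}=w_j(C_t)$, and the idiosyncratic return is $dZ_{j,t}=w_{j,t}^\top dY_t$.

In the leading case, $Y=(S_1,S_2,F^\top)^\top$ consists of two stocks and $p=d-2$ factors, $e_j$ selects stock $j$, and $\mathcal L_j$ is spanned by the factors. Then $dZ_j=dS_j-\beta_j^\top dF$, and $V_j$ is the IdioVol of KT. The choice $\mathcal L_j=\{0\}$, with $P_j=0$, gives a total variance, such as that of the market. The two pairs $(e_j,\mathcal L_j)$ may coincide.

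Define the four-linear form
$$
\Gamma_t(x_1,x_2,x_3,x_4)=\sum_\nu(x_1^\top A_t^\nu x_2)(x_3^\top A_t^\nu x_4),
$$
and write $\Gamma_t^{jj'}=\Gamma_t(w_{j,t},w_{j,t},w_{j',t},w_{j',t})$. By Lemma 1 below, the quadratic covariation of the IdioVols over $[0,1]$ is
$$
\Theta=[V_1,V_2]_1-[V_1,V_2]_0=\int_0^1\Gamma_t^{12}\,dt .
$$
When the IdioVol factors of KT are total variances or IdioVols, their correlations, loadings, $R^2$ measures and residual correlations are smooth functions of finitely many such covariations.

## 3 Estimation

### 3.1 A Local Statistic and the Oracle

Fix $i$ and a window size $k$, and let $\ell=k/n$. Given four portfolios $x_1,\dots,x_4$, possibly time-varying, let $dU_a=x_a^\top dY$. With $\Delta_iU=U_{t_i}-U_{t_{i-1}}$, set
$$
\hat c_{ab}=\frac1\ell\sum_{i'=i+1}^{i+k}\Delta_{i'}U_a\,\Delta_{i'}U_b,\qquad
\lambda_{ab}=\frac1\ell\sum_{i'=i+k+1}^{i+2k}\Delta_{i'}U_a\,\Delta_{i'}U_b-\hat c_{ab},
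$$
$$
Q_i^k(x_1,x_2,x_3,x_4)=\frac3{2\ell}\Big[\lambda_{12}\lambda_{34}-\frac2k(\hat c_{13}\hat c_{24}+\hat c_{14}\hat c_{23})\Big].
$$
This is the bias-corrected summand of Vetter (2015) and KT, written for portfolios. It is observable when the portfolios are known and are held constant on the window.

Let $k_n=\lceil\theta\sqrt n\rceil$ for a fixed $\theta>0$. The *oracle* uses the true, continuously rebalanced hedges:
$$
\widehat\Theta^{or}=\frac1n\sum_{i=0}^{n-2k_n}Q_i^{k_n}(w_1,w_1,w_2,w_2).
$$
It depends only on $(Z_1,Z_2)$.

### 3.2 Estimation with Many Factors

Fix $\epsilon\in(0,1/4]$ with $d\le n^{1-\epsilon}$, and put
$$
\eta=\frac{\epsilon}{12},\qquad h=\frac{\lceil n^{1-6\eta}\rceil}{n},\qquad h_l=2^{-l}h,\qquad \tau=n^{-1/2-\eta},\qquad M=\lceil 2/\epsilon\rceil .
$$
Thus $d/n\le h^2$. Split the returns $y_i=\sqrt n\,\Delta_iY$ into folds $r=0,\dots,M$ according to the residue of $i$ modulo $M+1$. For a grid time $t$, let $\widehat C_l^r(t)$ be the average of $y_iy_i^\top$ over the indices in fold $r$ with $t-h_l<t_i\le t$.

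**Pilot.** The pilot uses fold 0 and is updated at multiples of $h$:
$$
\widetilde C_t=\widehat C_0^0(h\lfloor t/h\rfloor),\qquad \widetilde P_{j,t}=P_j(\widetilde C_t),\qquad \widetilde w_{j,t}=w_j(\widetilde C_t).
$$
If a required inverse does not exist, set the estimator to zero.

**Increments across scales.** For $r\ge1$, omitting the time argument, let
$$
\widehat D_0^r=\widehat C_0^r-\widetilde C,\qquad \widehat D_l^r=\widehat C_l^r-\widehat C_{l-1}^r\quad(l\ge1).
$$

**Products.** A *word* is a finite, possibly empty, sequence of levels $l\ge0$. Let $\alpha=(\alpha_1,\dots,\alpha_4)$ be four words. Denote by $m_a$ the length of $\alpha_a$, and by $\pi_a$ the product of $h_l$ over its letters. Put $m=\sum_a m_a$, $\pi=\prod_a\pi_a$, and
$$\mathcal A=\{\alpha:\pi\ge\tau\}.$$
For large $n$, every $\alpha\in\mathcal A$ has $m\le M$, and $\mathcal A$ has $O(\log^Mn)$ elements.

Assign the folds $1,\dots,m$ to the $m$ letters of $\alpha$ in order. If $\alpha_a=(l_1,\dots,l_u)$ has folds $r_1,\dots,r_u$, define at time $t_i$
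$$
X_{a,i}^\alpha=(-\widetilde P_j\widehat D_{l_1}^{r_1})\cdots(-\widetilde P_j\widehat D_{l_u}^{r_u})\,\widetilde w_j, \tag{2}
$$
where $j=1$ for $a=1,2$ and $j=2$ for $a=3,4$.

**Windows.** Write $\alpha=\emptyset$ when all four words are empty. Set $k_\emptyset=k_n$, and $k_\alpha=\lceil\sqrt n\,h/\pi\rceil$ otherwise. The estimator is
$$
\widehat\Theta=\sum_{\alpha\in\mathcal A}T_\alpha,\qquad
T_\alpha=\frac1n\sum_{i=0}^{n-2k_\alpha}Q_i^{k_\alpha}(X_{1,i}^\alpha,X_{2,i}^\alpha,X_{3,i}^\alpha,X_{4,i}^\alpha). \tag{3}
$$
The portfolios in (3) are formed from data up to $t_i$ and held fixed afterwards. Only the part $[-h,0]$ of the presample is used. For fixed $\epsilon$, the computation takes polynomial time.

To see where (3) comes from, note that $\widetilde P_jCw_j=0$ and $\widetilde P_j\widetilde Cw_j=w_j-\widetilde w_j$. Therefore
$$
w_j=\widetilde w_j-\widetilde P_j(C-\widetilde C)w_j. \tag{4}
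$$
Iterating (4) and splitting $C-\widetilde C$ across scales produces the products in (2).

A letter $l$ carries signal of size $\sqrt{h_l}$ and noise of norm $\sqrt{d/(nh_l)}$. The product of these two sizes is $\sqrt{d/n}$, which is small at every scale. Term $\alpha$ therefore has signal $\sqrt\pi$ and noise of smaller order than $1/\sqrt\pi$. A window of length $\ell$ distorts the signal by $\sqrt{\pi\ell}$, so $\ell$ can be almost $n^{-1/2}/\pi$. This is long enough to make the noise negligible. Terms with $\pi<\tau$ are too small to matter.

## 4 Asymptotic Properties

### 4.1 Assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. For a family $G=(G^\nu)$ of symmetric matrices, let $\|G\|_*=\|\sum_\nu(G^\nu)^2\|^{1/2}$.

**Assumption 1.** The coefficients in (1) are progressively measurable for a filtration $(\mathcal G_t)$ in which $B$ is a Brownian motion. The process $W$ is independent of $\mathcal G=\mathcal G_1$.

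**Assumption 2.** We have $e_j^\top C_te_j\le L$. After some deterministic invertible linear change of coordinates of $Y$, which need not be known,
$$
L^{-1}I\le C_t\le LI,\qquad |\mu_t|,\ \|\Lambda_t\|_{HS},\ \|b_t\|,\ \|A_t\|_*\le L .
$$

**Assumption 3.** In the same coordinates, for every $q\ge2$ and all $s,t$,
$$
\big\|\,|\mu_t-\mu_s|+\|\Lambda_t-\Lambda_s\|+\|b_t-b_s\|+\|A_t-A_s\|_*\big\|_{L^q}\le L_q(\log n)|t-s|^{1/2}.
$$

The constants $L$ and $L_q$ do not depend on $n$. Because of the change of coordinates, factors may be strongly correlated. The bound on $\|A\|_*$ allows all $p$ factor variances to move independently with volatility of order one. It also allows all $p$ betas of a stock to move independently with volatility of order $p^{-1/2}$. Assumption 3 imposes the continuity of a diffusion on the coefficients.

The bound on $\|\Lambda\|_{HS}$ says that the squared canonical correlations between returns and volatility shocks have a bounded sum. For fixed $d$, it places no restriction on leverage, since all Brownian motions can be put into $B$.

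### 4.2 Equivalence to the Oracle

**Theorem 1.** *Fix $\epsilon\in(0,1/4]$ and $\theta>0$. Suppose that Assumptions 1–3 hold and $d\le n^{1-\epsilon}$. For every $D>0$ and all large $n$,*
$$
\mathbb P\Big(|\widehat\Theta-\widehat\Theta^{or}|>n^{-1/4-\epsilon/25}\Big)\le Kn^{-D},\qquad
\mathbb E(\widehat\Theta^{or}-\Theta)^2\le Kn^{-1/2},
$$
*where $K$ depends only on $D,\epsilon,\theta,L$ and $(L_q)$. In particular, $\widehat\Theta-\Theta=O_p(n^{-1/4})$ uniformly over these models.*

By a union bound, the equivalence holds simultaneously for polynomially many pairs of stocks, and hence for a whole dependence network. The assumptions are needed only for each pair together with its factors, with common constants. Every stock may therefore have its own leverage effect. The equivalence also passes to the dependence measures listed in Section 2, provided their denominators stay away from zero.

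### 4.3 Asymptotic Distribution and Tests

Let $V_{12,t}=w_{1,t}^\top C_tw_{2,t}$, and define
$$
\begin{aligned}
\Sigma=\int_0^1\Big[&\frac{24}{\theta^3}\big(V_1^2V_2^2+V_{12}^4\big)
+\frac3\theta\big(V_1^2\Gamma^{22}+V_2^2\Gamma^{11}+2V_{12}^2\Gamma^{12}\big)\\
&+\frac{151\theta}{140}\big(\Gamma^{11}\Gamma^{22}+(\Gamma^{12})^2\big)\Big]dt .
\end{aligned} \tag{5}
$$
Consider the blocks $[uh,(u+1)h)$ for integers $u\ge0$ with $(u+2)h\le1$. On each block, estimate $w_j^\top Cw_{j'}$ by $\widetilde w_j^\top\widetilde C\widetilde w_{j'}$. Estimate $\Gamma^{jj'}$ by the block average of $Q_i^{k_n}(\widetilde w_j,\widetilde w_j,\widetilde w_{j'},\widetilde w_{j'})$. Let $\widehat\Sigma$ be the resulting Riemann sum for (5).

**Theorem 2.** *Under the assumptions of Theorem 1, $\widehat\Sigma-\Sigma\to0$ in probability.*

A limit distribution requires the idiosyncratic returns to stay fixed while the factors and betas change with $n$.

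**Corollary 1.** *In addition to the assumptions of Theorem 1, suppose that $Z=(Z_1,Z_2)$ is the same process for all $n$. Suppose that its spot covariance matrix is positive definite, and that the diffusion coefficient of this matrix is a continuous Itô semimartingale with locally bounded coefficients. Then $n^{1/4}(\widehat\Theta-\Theta)$ converges $\sigma(Z)$-stably to $MN(0,\Sigma)$, and*
$$n^{1/4}\,\widehat\Sigma^{-1/2}(\widehat\Theta-\Theta)\xrightarrow{\,L\,}N(0,1).$$

Under these conditions, the $t$-test for absence of dependence is valid, and its asymptotic standard error is that of the oracle.

### 4.4 More Factors than Observations

Consider the leading case of two stocks and $p$ factors. Let $v_t^g=2+\sin B_t^g$ for $g=0,1$, where $B^0$ and $B^1$ are independent Brownian motions.

**Theorem 3.** *Let $p=p_n\ge25n$, and set*
$$r_n=\Big\lceil\frac{4\log n}{\log(p/n)}\Big\rceil,\qquad \delta_n=17^{-r_n}.$$
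*There are families of models $\mathcal M_0$ and $\mathcal M_1$ that satisfy Assumptions 1–3 with universal constants, and have constant betas, no drift and no leverage, such that*
$$V_1=1+\delta_nv^\iota,\qquad V_2=v^1\qquad\text{in }\mathcal M_\iota,$$
*and the following hold.*

*(a) Every sequence of tests $\varphi_n$ satisfies*
$$\liminf_n\Big(\sup_{\mathcal M_0}\mathbb E\varphi_n+\sup_{\mathcal M_1}\mathbb E(1-\varphi_n)\Big)\ge1.$$

*(b) For a universal $c>0$, every sequence of estimators $\check\Theta_n$ satisfies*
$$\liminf_n\sup_{\mathcal M_0\cup\mathcal M_1}\mathbb P\big(|\check\Theta_n-\Theta|\ge c\delta_n\big)\ge2/5 .$$

*Tests and estimators may use all observations on $[-1,1]$.*

The IdioVols are independent in $\mathcal M_0$ and perfectly correlated in $\mathcal M_1$. If $p\ge n^{1+\epsilon}$, then $\delta_n\ge17^{-\lceil4/\epsilon\rceil}$, so uniform consistency is impossible. If $p/n\to\infty$, then $\delta_n=n^{-o(1)}$. The rate $n^{-1/4}$ already fails when $p/n$ exceeds a large constant.

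## 5 Conclusion

Under Assumptions 1–3, controlling for $n^{1-\epsilon}$ return factors has no first-order cost for inference on dependence in IdioVols, while controlling for $n^{1+\epsilon}$ factors is impossible. The size of the spot estimation window plays no role in this threshold.

We have not determined what happens between $n^{1-o(1)}$ factors and a large multiple of $n$, or when total leverage grows with the dimension. Jumps and microstructure noise are not covered. The tuning constants were chosen to simplify the proof, and finite-sample performance remains to be studied.

## References

Anderson, T. W. (1955): "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the AMS*, 6, 170–176.

Chen, D., P. A. Mykland, and L. Zhang (2024): "Realized regression with asynchronous and noisy high frequency and high dimensional data," *Journal of Econometrics*, 239.

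Dicker, L. H. (2014): "Variance estimation in high-dimensional linear models," *Biometrika*, 101, 269–284.

Herskovic, B., B. Kelly, H. Lustig, and S. Van Nieuwerburgh (2016): "The common factor in idiosyncratic volatility: Quantitative asset pricing implications," *Journal of Financial Economics*, 119, 249–283.

Hoffmann, M. (2002): "Rate of convergence for parametric estimation in a stochastic volatility model," *Stochastic Processes and their Applications*, 97, 147–170.

Jacod, J., and M. Rosenbaum (2015): "Estimation of volatility functionals: The case of a $\sqrt n$ window," in *Large Deviations and Asymptotic Methods in Finance*, Springer.

Janson, S. (1997): *Gaussian Hilbert Spaces*, Cambridge University Press.

Kalnina, I., and K. Tewou (2024): "Cross-sectional dependence in idiosyncratic volatility," arXiv:2408.13437.

Kim, D., and M. Shin (2022): "High-dimensional time-varying coefficient estimation," arXiv:2202.08419.

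Kolokolov, A., and S. Yu (2026): "Realized regularized regressions," arXiv:2604.23023.

Kong, W., and G. Valiant (2018): "Estimating learnability in the sublinear data regime," arXiv:1805.01626.

Kong, X.-B. (2018): "On the systematic and idiosyncratic volatility with large panel high-frequency data," *Annals of Statistics*, 46, 1077–1108.

Liu, Y. (2026): "Volatility of volatility and leverage under infinite-variation jumps: A square-root law," arXiv:2612.00542.

Nemirovski, A. (2000): "Topics in non-parametric statistics," in *Lecture Notes in Mathematics* 1738, Springer.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, 2, 335–421.

Vershynin, R. (2012): "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing*, Cambridge University Press.

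Verzelen, N., and E. Gassiat (2018): "Adaptive estimation of high-dimensional signal-to-noise ratios," *Bernoulli*, 24, 3683–3710.

Vetter, M. (2015): "Estimation of integrated volatility of volatility with applications to goodness-of-fit testing," *Bernoulli*, 21, 2393–2418.

# Appendix

Section A fixes notation and Section B states five lemmas. Sections C–E prove the results of Section 4, and Section F proves the lemmas. Except in Section E, the assumptions of Theorem 1 are in force and $n$ is large.

## A Notation for Proofs

Under a change of coordinates $Y\mapsto RY$, all portfolios, including those in (2), transform as $x\mapsto R^{-\top}x$. The estimators and estimands are unchanged. We therefore work in the coordinates of Assumption 2.

Let $\mathcal F_t=\mathcal G_t\vee\sigma(W_s:s\le t)$ and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Let $\mathcal H$ be generated by $\mathcal G$ and the returns in fold 0.

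For deterministic $a$, write $\xi\prec a$, or $\xi=O_\prec(a)$, if
$$\||\xi|\|_{L^q}\le K_{q,\gamma}\,n^\gamma a\quad\text{for all }q\ge2,\ \gamma>0,$$
uniformly in the model and in all time, level and word indices. Matrices are measured in $\|\cdot\|$ and families in $\|\cdot\|_*$.

Such bounds can be multiplied and integrated. They are preserved by conditional expectations, by sums of polylogarithmically many terms, and by maxima of polynomially many terms. We bound martingales by the Burkholder–Davis–Gundy (BDG) inequality in Hilbert space, whose constants are dimension-free.

A process $\xi$ is *regular of size $a$* if $\xi_u\prec a$ and $\xi_u-\xi_v\prec a|u-v|^{1/2}$. Products of regular processes are regular, and their sizes multiply.

For a family $G$ of symmetric matrices, put $G(x,y)=(x^\top G^\nu y)_\nu$. Then
$$
\sum_\nu|G^\nu y|^2\le\|G\|_*^2|y|^2,\qquad |G(x,y)|\le\|G\|_*|x||y|. \tag{A.1}
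$$
In particular, $\Gamma_t(x_1,\dots,x_4)=A_t(x_1,x_2)^\top A_t(x_3,x_4)$ is bounded by $L^2\prod_a|x_a|$.

In the proofs, we replace $\widetilde C_t$ by $C_{h\lfloor t/h\rfloor}$ whenever the two differ by more than $1/(2L)$ in norm. The modified pilot is measurable for both $\mathcal H$ and $\mathcal F_t$. By Lemma 4(a) and Markov's inequality, the modification changes the estimators with probability $O(n^{-D})$ for every $D$.

Finally, let $\overline C_l(t)=h_l^{-1}\int_{t-h_l}^tC_u\,du$ and $J=\min\{l:h_l<\tau\}$. At each grid time, define
$$
D_0=\overline C_0-\widetilde C,\qquad D_l=\overline C_l-\overline C_{l-1}\quad(0<l<J),\qquad D_J=C-\overline C_{J-1}.
$$
Then $\sum_{l\le J}D_l=C-\widetilde C$. For $l<J$, let $\Xi_l^r=\mathbb E[\widehat D_l^r|\mathcal H]-D_l$.

## B Auxiliary Lemmas

**Lemma 1.** *The processes $C$, $P_j(C)$ and $w_j$ are bounded and regular of size one. Each $w_j^\top Cw_{j'}$ is an Itô process driven by $B$ with bounded coefficients. Moreover,*
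$$
dV_j=w_j^\top\Big(b-\sum_\nu A^\nu P_jA^\nu\Big)w_j\,dt+A(w_j,w_j)^\top dB,
$$
*and both coefficients are regular of size one.*

**Lemma 2.** *Let $(\mathcal E_i)$ be a filtration and $1\le a\le N$ an integer. If $\xi_i$ is $\mathcal E_{i+a}$-measurable for each $i$, then for $q\ge2$,*
$$
\Big\|\frac1N\sum_{i=1}^N\xi_i\Big\|_{L^q}\le K_q\sqrt{\frac aN}\max_i\|\xi_i\|_{L^q}+\max_i\|\mathbb E[\xi_i|\mathcal E_i]\|_{L^q}.
$$

The next lemma separates the norms $\rho_a$ of the portfolios, which govern sampling noise, from the sizes $s_{ab}$ of the signals they carry.

**Lemma 3.** *Let $t=t_i$, $k\ge\min(\theta,1)\sqrt n$, $\ell=k/n$ and $t+2\ell\le1$. Let $x_a\prec\rho_a$ be adapted portfolios on $[t,t+2\ell]$, and put $c_{ab}=x_a^\top Cx_b$. When $c_{ab}$ is an Itô process driven by $B$, write $dc_{ab}=f_{ab}\,du+g_{ab}^\top dB$.*

*(a) We have $\hat c_{ab}\prec\rho_a\rho_b$. If $f_{12}\prec f$ and $g_{12}\prec g$, then*
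$$\lambda_{12}\prec\ell f+\sqrt\ell\,g+\rho_1\rho_2k^{-1/2}.$$
*If the hypotheses are almost sure bounds, the conclusions hold without the factor $n^\gamma$.*

*(b) Suppose that $x_a$ is regular of size $\rho_a$, and that $f_{ab},g_{ab}\prec\rho_a\rho_b$ for all $a,b$. Suppose also that $f_{ab}$ and $g_{ab}$ are regular of size $s_{ab}$ for $ab\in\{12,34\}$. Define*
$$
\chi_{ab}=s_{ab}+\frac{\rho_a\rho_b}{\sqrt n\,\ell},\qquad
\kappa_i(u)=\Big(1-\frac{|u-t-\ell|}{\ell}\Big)_+,\qquad
\overline\Gamma_i=\frac3{2\ell}\int\kappa_i^2\,g_{12}^\top g_{34}\,du .
$$
*Then $Q_i^k-\overline\Gamma_i\prec\chi_{12}\chi_{34}$ and $\mathbb E_t[Q_i^k-\overline\Gamma_i]\prec\ell\,\chi_{12}\chi_{34}$.*

**Lemma 4.** *Let $t\in[0,1]$ be a grid time, and let $|u-t|\le2h$ with $u\le1$.*

*(a) Both the original and the modified pilot satisfy $\widetilde C_t-C_u\prec\sqrt h$. For the modified pilot, $\widetilde P_{j,t}$ and $\widetilde w_{j,t}$ are bounded, and they differ from $P_j(C_u)$ and $w_{j,u}$ by $O_\prec(\sqrt h)$.*

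*(b) At time $t$, $D_l\prec\sqrt{h_l}$ for $l\le J$. For $l<J$, the matrix $\Xi_l^r$ is $\mathcal G_t$-measurable, and*
$$\Xi_l^r\prec(nh_l)^{-1/2},\qquad \mathbb E_{t-2h}\,\Xi_l^r\prec n^{-1/2+\eta}.$$

The last lemma shows that the vectors (2) carry small signals although their norms may be large.

**Lemma 5.** *Let $\alpha\in\mathcal A$, $X_a=X_{a,i}^\alpha$ and $\overline X_a=\mathbb E[X_a|\mathcal H]$. Then $X_a\prec h^{m_a}\pi_a^{-1/2}$. If $G\prec g$ is an $\mathcal H$-measurable family of symmetric matrices and $ab\in\{12,34\}$, then*
$$
G(X_a,X_b)-G(\overline X_a,\overline X_b)\prec\frac{g}{\sqrt{n\pi_a\pi_b}},\qquad
|G(X_a,X_b)|+|G(\overline X_a,\overline X_b)|\prec g\,n^\eta\sqrt{\pi_a\pi_b}.
$$

## C Proof of Theorem 1

**Step 1: the oracle.** In Steps 1 and 2, $k=k_n$ and $\ell\asymp n^{-1/2}$. Since $\int\kappa_i^2=2\ell/3$, the function $n^{-1}\sum_{i=0}^{n-2k}\frac3{2\ell}\kappa_i(u)^2$ is bounded, and equals $1+O(1/k)$ on $[2\ell,1-2\ell]$. Hence, for every bounded process $\psi$,
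$$
\frac1n\sum_{i=0}^{n-2k}\frac3{2\ell}\int\kappa_i^2\psi\,du=\int_0^1\psi\,du+O(\ell). \tag{C.1}
$$
By Lemma 1, Lemma 3 applies to the oracle portfolios with $\rho_a=s_{ab}=1$. Denote the resulting quantities by $Q_i^{or}$ and $\overline\Gamma_i^{or}$. Their difference is bounded in $L^2$ by part (a), and has conditional mean $O_\prec(\ell)$ by part (b). Lemma 2 and (C.1) give $\|\widehat\Theta^{or}-\Theta\|_{L^2}\le Kn^{-1/4}$.

**Step 2: the leading term.** Lemma 3 also applies, with the same sizes, to the frozen pilot portfolios. Denote the resulting quantities by $Q_i^\emptyset$ and $\overline\Gamma_i^\emptyset$. Then
$$\xi_i=(Q_i^\emptyset-\overline\Gamma_i^\emptyset)-(Q_i^{or}-\overline\Gamma_i^{or})$$
satisfies $\mathbb E_{t_i}\xi_i\prec\ell$.

The difference between the pilot and oracle versions of $\lambda_{12}$ equals the statistic $\lambda_{12}$ of the portfolios $\widetilde w_{1,t_i}-w_{1,u}$ and $\widetilde w_{1,t_i}+w_{1,u}$. For these, $c_{12}=\widetilde w_1^\top C\widetilde w_1-V_1$. Lemmas 1 and 4 allow us to take $\rho_1=\sqrt h$, $\rho_2=1$, $f=1$ and $g=\sqrt h$ in Lemma 3(a). The difference is therefore $O_\prec(\sqrt{\ell h})$, and the same holds for $\lambda_{34}$.

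The two versions of $\hat c_{ab}$, and of $\overline\Gamma_i$, differ by $O_\prec(\sqrt h)$. Thus $\xi_i\prec\sqrt h$, and Lemma 2 gives $n^{-1}\sum_i\xi_i\prec\sqrt{\ell h}$.

Now define the bounded process
$$\psi_u=\Gamma_u^{12}-\Gamma_u(\widetilde w_{1,u},\widetilde w_{1,u},\widetilde w_{2,u},\widetilde w_{2,u}).$$
We have $\overline\Gamma_i^{or}-\overline\Gamma_i^\emptyset=\frac3{2\ell}\int\kappa_i^2\psi\,du$ unless the window contains a pilot update. Such windows form a fraction $O(\ell/h)$ of the total, and $\ell/h=O(n^{-3/8})$. Also, $\psi_u-\psi_{t_i}\prec n^{-1/2}$ on $[t_i,t_{i+1})$. By (C.1),
$$
T_\emptyset-\widehat\Theta^{or}=-\frac1n\sum_{i=0}^{n-1}\psi_{t_i}+O_\prec(n^{-1/4-3\eta}). \tag{C.2}
$$
The remaining steps show that the correction terms cancel the sum in (C.2).

**Step 3: the windows of the corrections.** Fix $\alpha\in\mathcal A\setminus\{\emptyset\}$, and let $\ell=k_\alpha/n\asymp h/(\sqrt n\,\pi)$. Since $\tau\le\pi\le h$, we have $n^{-1/2}\le\ell\le Kn^{-5\eta}$.

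Write $X_i$ for the four portfolios in $T_\alpha$. They are constant on the window, so $f_{ab}=X_a^\top b_uX_b$ and $g_{ab}=A_u(X_a,X_b)$. Apply Lemma 5 to $b_u$, $A_u$, $b_u-b_v$ and $A_u-A_v$, all of which are $\mathcal G$-measurable. This verifies the hypotheses of Lemma 3(b) with
$$\rho_a=h^{m_a}\pi_a^{-1/2},\qquad s_{ab}=n^\eta\sqrt{\pi_a\pi_b}.$$
The choice of window gives
$$
\frac{\rho_1\rho_2}{\sqrt n\,\ell}\le\sqrt{\pi_1\pi_2}\;\frac{h^{m_1+m_2}\pi_3\pi_4}{h}\le\sqrt{\pi_1\pi_2}\;h^{m-1}\le s_{12},
$$
and likewise for the second pair. Hence $\chi_{12}\chi_{34}\le4n^{2\eta}\sqrt\pi$.

Regularity of $g_{12}$ and $g_{34}$ gives $\overline\Gamma_i-\Gamma_{t_i}(X_i)\prec\sqrt\ell\,s_{12}s_{34}$. Extending the average of $\Gamma_{t_i}(X_i)$ to all $i<n$ costs $O_\prec(\ell s_{12}s_{34})$. Since $n^{2\eta}\sqrt{\pi\ell}\asymp n^{-1/4-\eta}$, Lemmas 2 and 3 yield
$$
T_\alpha=\frac1n\sum_{i=0}^{n-1}\Gamma_{t_i}(X_i)+O_\prec(n^{-1/4-\eta}). \tag{C.3}
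$$

**Step 4: sampling noise in the portfolios.** Let $\xi_i=\Gamma_{t_i}(X_i)-\Gamma_{t_i}(\overline X_i)$. By Lemma 5,
$$\xi_i\prec n^\eta(n\tau)^{-1/2}=n^{-1/4+3\eta/2}.$$
Given $\mathcal H$, the four portfolios use disjoint folds, and only returns later than $t_i-2h$. They are therefore conditionally independent of each other and of $\mathcal F_{t_i-2h}$. By multilinearity, $\mathbb E[\xi_i|\mathcal H\vee\mathcal F_{t_i-2h}]=0$. Lemma 2 with this filtration and $a=2nh$ gives
$$
\frac1n\sum_i\xi_i\prec\sqrt h\,n^{-1/4+3\eta/2}\asymp n^{-1/4-3\eta/2}. \tag{C.4}
$$

**Step 5: conditional means.** Define $x_i^\alpha$ by (2) with each $\widehat D_l^r$ replaced by $D_l$. By independence of the folds, $\overline X_i$ is given by (2) with $D_l+\Xi_l^r$. Let $\xi_i=\Gamma_{t_i}(\overline X_i)-\Gamma_{t_i}(x_i^\alpha)$.

Suppose first that $m\ge2$. Every letter then has $\pi/h_l\le h$, so $h_l\ge\tau/h\ge n^{-1/2}$. Consequently $D_l+\Xi_l^r\prec\sqrt{h_l}$. Replacing one factor at a time gives
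$$
\xi_i\prec\sum_{\text{letters }l}\frac{\sqrt{\pi/h_l}}{\sqrt{nh_l}}=\sum_{\text{letters }l}\frac{\pi/h_l}{\sqrt{n\pi}}\le\frac{Mh}{\sqrt{n\tau}} .
$$

If $m=1$, then up to the position of the nonempty word,
$$\xi_i=-\Gamma_{t_i}(\widetilde P_1\Xi_l^1\widetilde w_1,\widetilde w_1,\widetilde w_2,\widetilde w_2)\prec(n\tau)^{-1/2}.$$
Replace $\Gamma_{t_i}$, $\widetilde P_1$ and $\widetilde w_j$ by the true values at time $t_i-2h$. By Assumption 3 and Lemma 4(a), this costs $O_\prec(\sqrt{h/(n\tau)})$. Lemma 4(b) then gives
$$\mathbb E_{t_i-2h}\,\xi_i\prec\sqrt{h/(n\tau)}+n^{-1/2+\eta},$$
and we apply Lemma 2 with $a=2nh$. In both cases,
$$
\frac1n\sum_i\xi_i\prec n^{-1/4-2\eta}. \tag{C.5}
$$

**Step 6: summation.** At a grid time, iterating (4) gives
$$
w_j=\sum_{u=0}^M\Big(-\widetilde P_j\sum_{l\le J}D_l\Big)^u\widetilde w_j+O_\prec(h^{(M+1)/2}).
$$
The remainder is $O_\prec(n^{-1/2})$. Insert this expansion in the four arguments of $\Gamma_{t_i}^{12}$. We obtain the sum of $\Gamma_{t_i}(x_i^\alpha)$ over all $\alpha$ whose words have length at most $M$ and letters at most $J$.

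There are polylogarithmically many such $\alpha$, and they include all of $\mathcal A$. By Lemma 4(b), each term outside $\mathcal A$ is $O_\prec(\sqrt\pi)$ with $\pi<\tau$. Therefore
$$
\sum_{\alpha\in\mathcal A\setminus\{\emptyset\}}\Gamma_{t_i}(x_i^\alpha)=\psi_{t_i}+O_\prec(\sqrt\tau). \tag{C.6}
$$
Combining (C.2)–(C.6) gives
$$\widehat\Theta-\widehat\Theta^{or}\prec\sqrt\tau=n^{-1/4-\epsilon/24}$$
for the modified pilot. Markov's inequality with a sufficiently high moment completes the proof. ∎

## D Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Let $\ell=k_n/n$. By Lemmas 2 and 3, the average of $Q_i^{k_n}-\overline\Gamma_i$ over a pilot block is $O_\prec(\sqrt{\ell/h})$, and hence $O_\prec(\sqrt h)$. For $t_i$ and $u$ in that block, Lemma 4(a) and Assumption 3 give
$$\overline\Gamma_i-\Gamma_u^{jj'}\prec\sqrt h,\qquad \widetilde w_j^\top\widetilde C\widetilde w_{j'}-w_{j,u}^\top C_uw_{j',u}\prec\sqrt h .$$
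The integrand in (5) is a polynomial in bounded quantities, and the omitted blocks have total length at most $2h$. Thus $\widehat\Sigma-\Sigma\prec\sqrt h$. ∎

**Corollary 1.** We use Theorem 1 of KT for the fixed process $Z$, with $H$ and $G$ selecting the two diagonal entries of its spot covariance matrix. For such a process, that theorem states that their estimator of $\Theta$, centered and multiplied by $n^{1/4}$, converges stably to $MN(0,\Sigma)$, with $\Sigma$ as in (5).

Their estimator differs from $\widehat\Theta^{or}$ in two ways. It omits $O(k_n)$ end terms, which contribute $O_p(n^{-1/2})$. It also truncates returns at order $n^{-\varpi}$ with $\varpi<1/2$, and spot covariance differences at order $n^{-\varpi'}$ with $\varpi'<1/8$. These quantities are $O_\prec(n^{-1/2})$ and $O_\prec(n^{-1/4})$, respectively, so no truncation occurs with probability tending to one.

The stable limit for $\widehat\Theta$ now follows from our Theorem 1. In (5), the first term is positive and the other two are nonnegative, so $\Sigma>0$. Theorem 2 gives the studentized limit. ∎

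## E Proof of Theorem 3

Write $r=r_n$, $\delta=\delta_n$, $N=2n$ and $p'=\lfloor p/2\rfloor$. Note that $r=O(\log n)$.

We use the following fact (Vershynin, 2012, Corollary 5.35). For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+x$ of $\sqrt b$, with probability at least $1-2e^{-x^2/2}$.

**Step 1: a rational function.** Let $a_i=1+i/r$ for $1\le i\le r$. Partial fractions give
$$
\phi(x):=\frac{(1-x)^r}{\prod_i(1+a_ix)}=1+\sum_i\frac{c_ix}{1+a_ix},\qquad
|c_i|=\frac{(1+a_i)^r}{\prod_{i'\ne i}|a_i-a_{i'}|}\le\frac{3^rr^{r-1}}{(i-1)!\,(r-i)!}.
$$
Hence $\sum_i|c_i|\le6^rr^r/r!\le17^r=1/\delta$. Let $c_i^\pm$ be the positive and negative parts of $c_i$, and put $f_\pm(x)=\sum_ic_i^\pm x/(1+a_ix)$. Then $1+f_+=\phi+f_-$.

**Step 2: the prior.** Let $\mathbf U=(u_1,\dots,u_r)\in\mathbb R^{p'\times r}$ and $\mathbf X\in\mathbb R^{N\times p'}$ have joint density proportional to
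$$
\exp\Big(-\tfrac12\|\mathbf X\|_{HS}^2-\tfrac12\sum_ia_i|\mathbf Xu_i|^2-\tfrac{p'}2\sum_i|u_i|^2\Big).
$$
Given $\mathbf U$, the rows of $\mathbf X$ are independent $N(0,\Omega^{-1})$, where $\Omega=I+\sum_ia_iu_iu_i^\top$. Given $\mathbf X$, the $u_i$ are independent $N(0,(p'I+a_i\mathbf X^\top\mathbf X)^{-1})$. With $\mathbf G=\mathbf X\mathbf X^\top/p'$, it follows that
$$
\mathbf Xu_i\mid\mathbf X\ \sim\ N\big(0,\mathbf G(I+a_i\mathbf G)^{-1}\big). \tag{E.1}
$$

The conditional covariance of each $u_i$ is at most $I/p'$. Reducing the covariance of a centered Gaussian vector cannot decrease the probability of a symmetric convex set (Anderson, 1955). The singular value bound therefore gives $\mathbb P(\|\mathbf U\|>2)\to0$.

Next write $\mathbf X=\mathbf N\Omega^{-1/2}$, where $\mathbf N$ is standard Gaussian and independent of $\mathbf U$. Let $\Pi$ be the projection on the span of the $u_i$, so that $0\le I-\Omega^{-1}\le\Pi$. Put $z=\sqrt{N/p'}$. Since $p\ge25n$,
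$$z^2\le5n/p\le\sqrt{n/p}\le1/5.$$
With probability tending to one,
$$
\|\mathbf G-I\|\le\|\mathbf N\mathbf N^\top/p'-I\|+\|\mathbf N\Pi\|^2/p'\le6z+9z^2\le11z .
$$
Since $|\phi(x)|\le|1-x|^r$ for $x\ge0$, on this event
$$
\delta\|\phi(\mathbf G)\|\le z^r\le(n/p)^{r/4}\le1/n. \tag{E.2}
$$

**Step 3: the models.** Take two groups of $p'$ factors, indexed by $g=0,1$, with independent copies $\mathbf U^g$ of $\mathbf U$. A leftover factor, if there is one, is an independent Brownian motion. Under hypothesis $\iota\in\{0,1\}$, with independent Brownian drivers, let
$$
dF^g=\sqrt{v^g}\,\Omega_g^{-1/2}dW^g,\qquad
dS_1=\sum_g(\beta^{g,\iota})^\top dF^g+\sqrt{1+\delta v^\iota}\,dW',\qquad
dS_2=\sqrt{v^1}\,dW''.
$$
Here $\beta^{g,\iota}=\sum_i(\delta c_i^+)^{1/2}u_i^g$ if $g=\iota$, and $\beta^{g,\iota}=\sum_i(\delta c_i^-)^{1/2}u_i^g$ otherwise.

Let $\mathcal M_\iota$ consist of these models for all fixed values of $\mathbf U^0,\mathbf U^1$ of norm at most 2. In them, $I\le\Omega_g\le9I$ and $|\beta^{g,\iota}|\le2$. The matrix $C_t$ is thus bounded above and below by universal multiples of $I$. It is affine in $(v_t^0,v_t^1)$ with bounded coefficient matrices. Assumptions 1–3 follow with universal constants, and the IdioVols are as stated.

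**Step 4: total variation.** First use the unrestricted prior. Let $\mathbf T_g$ be diagonal with entries $(n\int_{t_{i-1}}^{t_i}v^g)^{1/2}$, so that $\|\mathbf T_g\|^2\le3$. The matrix of normalized returns of group $g$ is $\mathbf T_g\mathbf X^g$. The pairs $(\mathbf U^g,\mathbf X^g)$ have the law of Step 2 and are independent of each other and of $B$.

The joint law of $B$, the factor returns and the returns of $S_2$ does not depend on $\iota$. Given these variables, (E.1) shows that the normalized returns of $S_1$ are centered Gaussian with covariance
$$
\mathbf S_\iota=I+\delta\,\mathbf T_\iota\big(I+f_+(\mathbf G_\iota)\big)\mathbf T_\iota+\delta\,\mathbf T_{1-\iota}f_-(\mathbf G_{1-\iota})\mathbf T_{1-\iota}\ \ge I .
$$
Since $1+f_+=\phi+f_-$,
$$\mathbf S_1-\mathbf S_0=\delta\,\mathbf T_1\phi(\mathbf G_1)\mathbf T_1-\delta\,\mathbf T_0\phi(\mathbf G_0)\mathbf T_0.$$
By (E.2), $\|\mathbf S_1-\mathbf S_0\|_{HS}\le6\sqrt N/n$ with probability tending to one. On that event, for large $n$, the conditional Kullback–Leibler divergence is at most $\|\mathbf S_1-\mathbf S_0\|_{HS}^2$.

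By Pinsker's inequality, the two joint laws of $B$ and the data have total variation distance $o(1)$. Conditioning the prior on $\|\mathbf U^0\|,\|\mathbf U^1\|\le2$ changes each law by $o(1)$. This proves (a).

For (b), note that $\Theta=\iota\delta\zeta$, where $\zeta=\int_0^1\cos^2B_t^1\,dt>0$. Choose $c>0$ with $\mathbb P(\zeta\le2c)\le1/10$. On $\{\zeta>2c\}$, every estimate is at distance at least $c\delta$ from $0$ or from $\delta\zeta$. The error probabilities under the two mixtures therefore sum to at least $9/10-o(1)$, which gives (b). ∎

## F Proofs of Auxiliary Lemmas

### F.1 Proof of Lemma 1

Fix $s$, and let $N_t=\sum_\nu\int_s^tA^\nu dB^\nu$. In an eigenbasis of $N$, Young's inequality gives
$$\operatorname{tr}(A^\nu N^aA^\nu N^{2q-2-a})\le\operatorname{tr}\big((A^\nu)^2N^{2q-2}\big)$$
for integers $0\le a\le2q-2$. By Itô's formula,
$$\frac{d}{dt}\mathbb E\operatorname{tr}N_t^{2q}\le q(2q-1)L^2\,\mathbb E\operatorname{tr}N_t^{2q-2}.$$
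Induction gives $\mathbb E\|N_t\|^{2q}\le K_qd(t-s)^q$. Since $d\le n$ and $q$ is arbitrary, $C$ is regular of size one.

Drop the index $j$. We have $\|P\|\le L$ and $|w|\le L$. The identities
$$P_t-P_s=-P_t(C_t-C_s)P_s,\qquad w_t-w_s=-P_s(C_t-C_s)w_t \tag{F.1}$$
show that $P$ and $w$ are regular.

Differentiating $\Phi^\top Cw=0$ and using $dw\in\mathcal L$ gives $dw=-P(dC\,w+dC\,dw)$. Hence
$$dw=-\sum_\nu PA^\nu w\,dB^\nu-P\Big(b-\sum_\nu A^\nu PA^\nu\Big)w\,dt .$$
By (A.1), the drift and the Hilbert–Schmidt norm of the diffusion coefficient are bounded. The product rule and the Cauchy–Schwarz inequality give the claim on $w_j^\top Cw_{j'}$.

Finally, $V=e^\top Cw$ gives $dV=w^\top(dC\,w+dC\,dw)$, which is the stated formula. Its coefficients are regular by (A.1) and Assumption 3. ∎

### F.2 Proof of Lemma 2

Split the indices by their residue modulo $a$. Within each class, the variables $\xi_i-\mathbb E[\xi_i|\mathcal E_i]$ form a martingale difference sequence with at most $2N/a$ terms. Apply Burkholder's inequality to each class and add the $a$ bounds. ∎

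### F.3 Proof of Lemma 3

By multilinearity, assume $\rho_a=1$. Then $\sqrt\ell\,\chi_{ab}=\sqrt\ell\,s_{ab}+k^{-1/2}$. We repeatedly use $n^{-1/2}\le K\ell$, which also gives $1/k\le K\ell$.

Let $\underline u=\lfloor nu\rfloor/n$ and $\overline U_a(u)=U_a(u)-U_a(\underline u)$, so that $\overline U_a\prec n^{-1/2}$. Let $\varsigma$ equal $-1$ on the first half of the window and $+1$ on the second. Itô's formula and integration by parts give $\lambda_{12}=S_{12}+N_{12}+R_{12}+R'_{12}$, where
$$
\begin{aligned}
S_{12}&=\int\kappa_i\,g_{12}^\top dB, &
N_{12}&=\frac1\ell\int\varsigma\,(\overline U_1x_2+\overline U_2x_1)^\top(\Lambda\,dB+\sigma\,dW),\\
R_{12}&=\int\kappa_if_{12}\,du, &
R'_{12}&=\frac1\ell\int\varsigma\,(\overline U_1x_2+\overline U_2x_1)^\top\mu\,du .
\end{aligned}
$$
By the BDG and Minkowski inequalities,
$$S_{12}\prec\sqrt\ell\,g,\qquad N_{12}\prec k^{-1/2},\qquad R_{12}\prec\ell f,\qquad R'_{12}\prec n^{-1/2}\le k^{-1/2}.$$
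The bound on $\hat c_{ab}$ follows from $\Delta_{i'}U_a\prec n^{-1/2}$. These inequalities introduce no factor $n^\gamma$, so (a) is proved.

For (b), let $\xi$ be adapted and regular of size $s$. Since $\mathbb E_{\underline u}\overline U_a(u)\prec1/n$ and $\overline U_a(u)(\xi_u-\xi_{\underline u})\prec s/n$,
$$\mathbb E_{\underline u}[\overline U_a(u)\xi_u]\prec s/n. \tag{F.2}$$
Thus $R'_{12}$ is a sum of $2k$ terms of size $k^{-1}n^{-1/2}$, with conditional means of size $(kn)^{-1}$. Burkholder's inequality gives $R'_{12}\prec(kn)^{-1/2}\le K\ell k^{-1/2}$. Also, $R_{12}=\ell f_{12}(t)+O_\prec(\ell^{3/2}s_{12})$. Therefore
$$\lambda_{12}=S_{12}+N_{12}+\ell f_{12}(t)+O_\prec(\ell^{3/2}\chi_{12}),\qquad \lambda_{12}\prec\sqrt\ell\,\chi_{12},$$
and likewise for $\lambda_{34}$. Since $1/(k\ell)\le\chi_{12}\chi_{34}$, the first bound in (b) follows. The martingale terms have conditional mean zero, so
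$$
\mathbb E_t[\lambda_{12}\lambda_{34}]=\mathbb E_t[(S_{12}+N_{12})(S_{34}+N_{34})]+O_\prec(\ell^2\chi_{12}\chi_{34}). \tag{F.3}
$$

We evaluate the products in (F.3) by the Itô isometry. First,
$$\mathbb E_t[S_{12}S_{34}]=\tfrac{2\ell}3\,\mathbb E_t\overline\Gamma_i.$$
Second, (F.2) with $\xi=x_a^\top\Lambda g_{34}$ gives
$$\mathbb E_t[N_{12}S_{34}]\prec s_{34}/n\le K\ell^2\chi_{12}\chi_{34},$$
and symmetrically for $S_{12}N_{34}$. Third,
$$
\mathbb E_t[N_{12}N_{34}]=\frac1{\ell^2}\,\mathbb E_t\int\big(\overline U_1\overline U_3c_{24}+\overline U_1\overline U_4c_{23}+\overline U_2\overline U_3c_{14}+\overline U_2\overline U_4c_{13}\big)du .
$$
For the first summand, Itô's formula gives
$$
\mathbb E_{\underline u}[(\overline U_1\overline U_3c_{24})(u)]=(u-\underline u)(c_{13}c_{24})(\underline u)+O_\prec(n^{-3/2}),
$$
$$
\mathbb E_t[(c_{13}c_{24})(\underline u)]=(c_{13}c_{24})(t)+O_\prec(\ell).
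$$
The other summands are identical up to relabeling. Since $\int(u-\underline u)\,du=\ell/n$,
$$
\mathbb E_t[N_{12}N_{34}]=\frac2k(c_{13}c_{24}+c_{14}c_{23})(t)+O_\prec(\ell/k). \tag{F.4}
$$

Finally, the same Itô expansion on the first half of the window shows that $\hat c_{ab}-c_{ab}(t)$ is $O_\prec(\sqrt\ell)$, with conditional mean $O_\prec(\ell)$. Hence
$$\mathbb E_t[\hat c_{13}\hat c_{24}+\hat c_{14}\hat c_{23}]=(c_{13}c_{24}+c_{14}c_{23})(t)+O_\prec(\ell).$$
The correction in $Q_i^k$ thus cancels (F.4) up to $O_\prec(\ell/k)$, and $\ell/k\le\ell^2\chi_{12}\chi_{34}$. Multiplying by $3/(2\ell)$ completes the proof. ∎

### F.4 Proof of Lemma 4

Given $\mathcal G$, the $y_i$ are independent Gaussian vectors with covariance at most $LI$ and mean
$$\bar y_i=\sqrt n\int_{t_{i-1}}^{t_i}(\mu\,du+\Lambda\,dB).$$
The bound on $\|\Lambda\|_{HS}$ gives $\omega:=L+\max_i|\bar y_i|^2\prec1$. Moreover,
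$$
\mathbb E[y_iy_i^\top|\mathcal G]=n\int_{t_{i-1}}^{t_i}C\,du+\zeta_i,\qquad
\zeta_i=\bar y_i\bar y_i^\top-n\int_{t_{i-1}}^{t_i}\Lambda\Lambda^\top du,
$$
with $\|\zeta_i\|_{HS}\prec1$ and $\|\mathbb E_{t_{i-1}}\zeta_i\|_{HS}\prec n^{-1/2}$.

A fold contains of order $nh_l$ indices in a window of level $l<J$. By Burkholder's inequality, the average of $\zeta_i$ over these indices is $O_\prec((nh_l)^{-1/2})$. Its conditional mean given $\mathcal F_{t-2h}$ is $O_\prec(n^{-1/2})$.

To treat the other term, divide the window into runs of $M+1$ consecutive sampling intervals. By Lemma 1, the fold average of $n\int_{t_{i-1}}^{t_i}C\,du$ differs from $\overline C_l$ by $O_\prec(n^{-1/2}+(nh_l)^{-1})$. The second term accounts for incomplete runs. Since $h_l\ge\tau$, the claims on $\Xi_l^r$ follow.

For a unit vector $x$, the variables $(x^\top y_i)^2$ are conditionally independent and subexponential with norm at most $K\omega$. Bernstein's inequality and a $1/4$-net of the sphere with at most $9^d$ points give
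$$\widehat C_0^0-\mathbb E[\widehat C_0^0|\mathcal G]\prec\sqrt{d/(nh)}\le\sqrt h .$$
Together with the preceding bounds and Lemma 1, this gives $\widetilde C_t-C_u\prec\sqrt h$ for the original pilot, and hence for the modified one.

The modified pilot is bounded and is at least $I/(2L)$. The identities (F.1), with the pilot in place of one of the two matrices, complete the proof of (a). The bound on $D_0$ follows from (a), and the bounds on the other $D_l$ follow from Lemma 1. ∎

### F.5 Proof of Lemma 5

Moments in this proof are conditional on $\mathcal H$. Write $\widehat D_l^r=\overline D+N$, where $\overline D$ is the conditional mean. By Lemma 4(b) and Gaussian fourth moments, for fixed vectors $x$ and $z$,
$$
\|\overline D\|^2\prec h_l+\frac1{nh_l}\le\frac{2h^2}{h_l},\qquad
\mathbb E(z^\top Nx)^2\le\frac{K\omega^2}{nh_l}|z|^2|x|^2 .
$$
Suppose that $X$ is conditionally independent of $N$, and let $X'=-\widetilde P_j\widehat D_l^rX$. Summing the second bound over a basis of vectors $z$, and also using it for a single $z$, gives
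$$
\mathbb E|X'|^2\le K\Big(\|\overline D\|^2+\frac{\omega^2d}{nh_l}\Big)\mathbb E|X|^2,
$$
$$
\|\operatorname{Cov}X'\|\le K\Big(\|\overline D\|^2\|\operatorname{Cov}X\|+\frac{\omega^2}{nh_l}\mathbb E|X|^2\Big).
$$
The dimension does not appear in the second inequality. Starting from $X=\widetilde w_j$ and using $d/n\le h^2$, induction over the letters yields
$$
\mathbb E|X_a|^2\prec\frac{h^{2m_a}}{\pi_a},\qquad \|\operatorname{Cov}X_a\|\prec\frac1{n\pi_a}. \tag{F.5}
$$

Next,
$$G(X_a,X_b)-G(\overline X_a,\overline X_b)=G(X_a-\overline X_a,X_b)+G(\overline X_a,X_b-\overline X_b).$$
Since $X_a$ and $X_b$ are conditionally independent, (A.1) and (F.5) bound the conditional second moment of this vector by
$$
\|G\|_*^2\big(\|\operatorname{Cov}X_a\|\,\mathbb E|X_b|^2+\|\operatorname{Cov}X_b\|\,|\overline X_a|^2\big)\prec\frac{g^2}{n\pi_a\pi_b}.
$$

This vector and $X_a$ are polynomials of degree at most $2M$ in conditionally Gaussian variables. For such polynomials, the $L^q$ norm is at most $(q-1)^M$ times the $L^2$ norm. This is Gaussian hypercontractivity (Janson, 1997, Chapter 5), extended to vectors by Minkowski's inequality. The first two claims of the lemma follow.

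For the last claim, note that $\overline D\prec\sqrt{h_l}\max\{1,(\sqrt n\,h_l)^{-1}\}$. If $m\ge2$, every letter has $h_l\ge\tau/h\ge n^{-1/2}$, so the maximum equals one. If $m=1$, it is at most $n^\eta$. Thus
$$|\overline X_a||\overline X_b|\prec n^\eta\sqrt{\pi_a\pi_b}.$$
Finally, $\pi_a\pi_b\ge\tau$ implies $(n\pi_a\pi_b)^{-1/2}\le n^\eta\sqrt{\pi_a\pi_b}$. The claim follows from (A.1) and the triangle inequality. ∎
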